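# SortLap: The Price of a Fixed Noise Shape in DP-SGD with Symmetric Clipping and Large Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) normally uses noise with one free parameter, its scale. The PLRV-O framework of Yang et al. proposes to optimize the shape of the noise for each task as well. We determine the worst-case value of such optimization for their objective, expected $\ell_1$ distortion, in the limit of high dimension and of noise large relative to the Euclidean clipping radius.

We construct a single noise shape on $\mathbb R^n$, SortLap, whose distortion at large noise is within a factor $\kappa+O(\sqrt{\ln n/n})$ of the best additive noise drawn independently in each round. Here $\kappa\approx1.269$ is an explicit integral. The bound is uniform over the privacy budget $(\epsilon,\delta)$, the number of rounds, the sampling rate, and all clipping sets invariant under coordinate permutations and sign changes. No fixed shape achieves a factor below $\kappa$ in any dimension. In the same sense, Laplace noise has factor exactly $2$, and so does the whole PLRV family, even when it is tuned to each task.

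## 1 Introduction

DP-SGD [2] clips per-example gradients and adds noise to their sum. The best noise depends on the task. Laplace, truncated Laplace, $K$-norm and Gaussian noise are each optimal, or nearly so, in a different regime [7, 9, 11, 15].

**Motivation.** Yang et al. [1] argue that one scale parameter is too little freedom to follow changes in the number of rounds, the sampling rate and the clipping rule. They pose the problem of minimizing distortion subject to a privacy budget, and search over Laplace distributions with a random scale, called PLRV noise. This raises a quantitative question. *If the search ranged over all noise distributions, how much could it gain over the best one-parameter scale family?*

**Table 1.** Worst-case ratio to the optimal $\ell_1$ distortion, over tasks with symmetric clipping, in the large-noise limit (Definition 3.1).

| Noise family | Tuned to each task | Ratio |
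|---|---|---|
| Gaussian | scale | $\infty$ |
| Laplace | scale | $2$ |
| PLRV [1] | the whole law of the scale | $2$ |
| Any fixed shape | scale | $\ge\kappa\approx1.269$ |
| SortLap | scale | $\le\kappa+O(\sqrt{\ln n/n})$ |

**The SortLap Approach.** Yang et al. use majorization to find one vector lying above all clipped gradients. We apply it to the *score*, the gradient of the negative log-density of the noise. We find one vector lying below the expected sorted scores of all smoothed, symmetrized noises of a given distortion. SortLap is the noise whose score is a random signed permutation of that vector.

Our contributions are as follows.

1. For every $n\ge2$, one rescaling of SortLap meets every privacy requirement that any noise of distortion $D$ can meet, for symmetric clipping sets of Euclidean radius at most $C$. Its distortion is at most $(\kappa+O(\sqrt{\ln n/n}))D+O(\sqrt{CD}+C)$ (Theorem 5.1). The competing noise may have dependent coordinates and need not have a density.
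2. No fixed shape improves on $\kappa$, even for a single release with $\ell_1$ clipping (Theorem 5.2).
3. At large noise, randomizing the Laplace scale gains only a factor $1+o(1)$ on every task with symmetric clipping. It leaves the worst-case ratio at $2$ (Theorem 6.1).

Appendix D gives the corresponding sharp constant for root-mean-square distortion.

## 2 Preliminaries

### 2.1 Differential Privacy

For $\gamma\ge0$, let $H_\gamma(P\|Q)=\sup_{\mathcal E}\,(P(\mathcal E)-\gamma Q(\mathcal E))$. We identify random vectors with their laws. A mechanism is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}\le\delta$ between its outputs, in both orders, whenever one record is added to the dataset.

**Fact 2.1** (Blackwell [3]; see also [4]). *Let $P_0,P_1,Q_0,Q_1$ be laws on $\mathbb R^n$. If $H_\gamma(Q_1\|Q_0)\le H_\gamma(P_1\|P_0)$ for all $\gamma>0$, then a single Markov kernel maps $P_0$ to $Q_0$ and $P_1$ to $Q_1$.*

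### 2.2 Symmetry and Majorization

A set or law is *symmetric* if it is invariant under all signed permutations of the coordinates. Throughout, $\Pi$ is a uniformly random signed permutation and $G\sim\mathcal N(0,I_n)$. They are independent of each other and of the noise under discussion.

Write $|x|^\downarrow$ for the absolute coordinates of $x$ in nonincreasing order. For nonnegative nonincreasing vectors, $x\prec y$ denotes weak majorization: $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k$.

**Fact 2.2** ([5, Ch. 4]). *If $x\prec y$, then $x$ is a convex combination of signed permutations of $y$.*

**Fact 2.3** (Szarek [6]). *For independent uniform signs $\sigma_i$, we have $\mathbb E|\sum_i\sigma_iv_i|\ge\|v\|_2/\sqrt2$.*

## 3 Problem Statement

A *task* is a tuple $\tau=(K,T,\zeta,\epsilon,\delta)$ with $T\ge1$, $\zeta\in(0,1]$, $\epsilon,\delta\ge0$ and $\epsilon+\delta>0$. The clipping set $K\subset\mathbb R^n$ is compact, convex and symmetric, with *radius* $C=\max_{v\in K}\|v\|_2>0$. Examples are all $\ell_p$ balls and the set of gradients dominated by the majorization vector of [1].

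In round $t\le T$, each record joins the batch $\mathcal B_t$ independently with probability $\zeta$, and the algorithm releases
$$Y_t=\sum_{x\in\mathcal B_t}g_t(x;Y_1,\dots,Y_{t-1})+Z_t .$$
The $Z_t$ are independent copies of a noise vector $Z$. We call $Z$ *feasible* for $\tau$ if $(Y_1,\dots,Y_T)$ is $(\epsilon,\delta)$-DP for all measurable gradient maps $g_t$ with values in $K$.

Following [1], we measure utility by the distortion $\mathsf{Dist}(Z)=\frac1n\mathbb E\|Z\|_1$. For a family $\mathcal F$ of noises, let
$$\mathsf{Cost}_{\mathcal F}(\tau)=\inf\{\mathsf{Dist}(Z):Z\in\mathcal F\text{ is feasible for }\tau\}.$$
Let $\mathsf{OPT}(\tau)$ be the same infimum over all laws on $\mathbb R^n$.

**Definition 3.1 (Price).** The price of a family of noises on $\mathbb R^n$ is
$$\mathsf{Price}(\mathcal F)=\lim_{M\to\infty}\ \sup_{\tau:\ \mathsf{OPT}(\tau)\ge MC}\ \frac{\mathsf{Cost}_{\mathcal F}(\tau)}{\mathsf{OPT}(\tau)} .$$
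A *shape* is a noise $W$ with $0<\mathsf{Dist}(W)<\infty$. Its cost and price are those of the family $\{bW:b>0\}$.

The ratio $\mathsf{OPT}/C$ plays the role of the noise multiplier. Section 6.2 explains why we take it to be large.

**Remark.** Feasibility refers to actual privacy. We do not use the multivariate accountant of [1], which adds subsampled moments over coordinates that share one batch and can therefore understate the loss. For example, take $n=2$, Laplace scale $1$, moment order $1$, and $F(x)=(2e^x+e^{-2x})/3$. That accountant gives at most $2\zeta^2(F(C)-1)$. The true moment at the gradient $(C,C)/\sqrt2$ is $\ln(1+\zeta^2(F(C/\sqrt2)^2-1))$, which is larger when $C$ is large and $\zeta$ is small enough.

## 4 Methodology

### 4.1 The Envelope of Truncated Laplace Noise

For $r\ge0$ and $u\in[0,1]$, define
$$h(r)=\int_0^1\frac{t\,dt}{1+rt},\qquad \psi(u)=\inf_{r\ge0}\,(1+ru)\,h(r),\qquad \kappa=\int_0^1\frac{u\,du}{\psi(u)} .$$
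Thus $h(0)=1/2$, and $h(r)=(r-\ln(1+r))/r^2$ for $r>0$.

These quantities come from the truncated Laplace noises of Geng et al. [7]. If $V$ is such a noise with $\mathbb E|V|=1$, its tail $U(x)=\Pr[|V|>x]$ solves $-U'=(1+rU)h(r)$ on its support, for some $r$. So $\psi$ is the lower envelope of these decay rates. The following is proved in Appendix A.1.

**Lemma 4.1 (Envelope).** *The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1/2$. For $0<u\le1$,*
$$\max\{1-u/2,\ 1-e^{1-1/(2u)}\}\le \psi(u)/u\le1 .$$

In particular, $5/4\le\kappa\le2\ln2$. Numerical quadrature gives $\kappa\approx1.269$; no proof uses this decimal value.

### 4.2 Majorization of the Score

Let $Z$ be any noise with finite distortion, and let $s>0$. Define its *regularization* $Z'=\Pi Z+sG$, which has a smooth, positive, symmetric density $p$. Put
$$S=-\nabla\ln p(Z'),\qquad a=\mathbb E\,|S|^\downarrow,\qquad D'=\mathsf{Dist}(Z').$$
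For $n\ge2$, define $\rho_n\ge1$ by
$$\frac1{\rho_n}=\max_{2\le \ell\le n}\ \bigl(1-\ell^{-1/2}\bigr)\frac{\psi(\ell/n)}{\ell/n},$$
where $\ell$ ranges over integers. Taking $\ell=\lfloor n/\ln n\rfloor$ and using Lemma 4.1 gives $\rho_n=1+O(\sqrt{\ln n/n})$. It also gives $\rho_n<1.04$ for $n\ge26{,}000$, the size of the small CNN in [1].

The *universal weights* are
$$w^*_i=n\bigl[\psi(i/n)-\psi((i-1)/n)\bigr],\qquad i=1,\dots,n .$$
They satisfy $1\ge w_1^*\ge\dots\ge w_n^*\ge0$ and have mean $1/2$. The next result is proved in Appendix A.2.

**Theorem 4.2 (Score Majorization).** *For $n\ge2$, every regularized noise satisfies*
$$\frac{w^*}{\rho_nD'}\prec a\qquad\text{and}\qquad \mathbb E|S_1|\ge\frac1{2D'} .$$

### 4.3 Sorted Laplace Noise

**Definition 4.3.** Let $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$. Let $W_w$ have density proportional to $e^{-\|z\|_w}$, where $\|z\|_w=\sum_iw_i|z|_i^\downarrow$. *SortLap* is the noise $W^*=W_{w^*}$.

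This is the $K$-norm noise [9] of a sorted $\ell_1$ norm [8]. Constant weights give independent Laplace coordinates.

Put $A_k=w_1+\dots+w_k$. In terms of the gaps $y_k=|z|^\downarrow_k-|z|^\downarrow_{k+1}$, where $|z|^\downarrow_{n+1}=0$, we have $\|z\|_w=\sum_kA_ky_k$. The gaps are therefore independent exponentials with rates $A_k$, which gives an exact linear-time sampler.

> **Algorithm 1 (Sampling $W_w$).**
> 1. Draw independent standard exponentials $E_1,\dots,E_n$.
> 2. Set $R_j=\sum_{k\ge j}E_k/A_k$ for $j=1,\dots,n$.
> 3. Return $\Pi R$.

Hence $\mathsf{Dist}(W_w)=\frac1n\sum_kk/A_k$. For SortLap this is a Riemann sum of $u/\psi(u)$, a nondecreasing function with values in $[1,2]$. Therefore
$$\kappa\le\mathsf{Dist}(W^*)\le\kappa+1/n. \tag{1}$$

Scores describe infinitesimal shifts. The next theorem, proved in Appendix A.3, turns score majorization into a comparison at finite shifts. It has no additive error, so it applies to arbitrarily small $\delta$ and arbitrarily many rounds.

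**Theorem 4.4 (From Scores to Privacy).** *Let $Z'$ be a regularized noise, and let $w$ be as in Definition 4.3, with mean $\bar w$. Suppose that $b,d>0$ satisfy*
$$\frac wd\prec a\qquad\text{and}\qquad\frac1d-\frac1b\ge\frac{C}{\sqrt2\,\bar w\,s^2}.$$
*Then for all $\|v\|_2\le C$ and all $\gamma>0$,*
$$H_\gamma(bW_w+v\,\|\,bW_w)\le H_\gamma(Z'+v\,\|\,Z').$$

## 5 The Price of a Fixed Shape

We now state the main results. Their proofs are in Appendix B.

**Theorem 5.1 (One Noise for All Symmetric Tasks).** *Let $n\ge2$, $D\ge0$ and $C>0$. Set*
$$c=\sqrt2\rho_nC,\qquad b=\rho_n\bigl(\sqrt{D+c}+\sqrt c\bigr)^2 .$$
*Then $bW^*$ is feasible for every task of radius at most $C$ that has a feasible noise of distortion at most $D$. Consequently, every task $\tau$ of radius $C$ satisfies*
$$\mathsf{Cost}_{W^*}(\tau)\le\rho_n\Bigl(\kappa+\frac1n\Bigr)\Bigl(\sqrt{\mathsf{OPT}(\tau)+c}+\sqrt c\Bigr)^2 .$$

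**Theorem 5.2 (Lower Bound).** *For every $n\ge1$, every shape $W$ on $\mathbb R^n$ has $\mathsf{Price}(W)\ge\kappa$. This holds even if the tasks are restricted to $T=\zeta=1$ and $\ell_1$ clipping.*

**Corollary 5.3.** *For $n\ge2$, with the infimum taken over all shapes on $\mathbb R^n$,*
$$\kappa\le\inf_W\mathsf{Price}(W)\le\mathsf{Price}(W^*)\le\kappa+O\bigl(\sqrt{\ln n/n}\bigr).$$

So, in high dimension and at large noise, task-specific optimization saves at most a fraction $1-1/\kappa\approx21\%$ of the distortion of SortLap, however many parameters it uses. Against every fixed shape, there are tasks on which it asymptotically saves at least that much.

## 6 Evaluation

Our evaluation is analytic. We make no claim about the accuracy of trained models.

### 6.1 Gaussian, Laplace and PLRV Noise

Gaussian noise is infeasible when $\delta=0$, so its price is infinite.

Let $L$ have independent standard Laplace coordinates. PLRV noise is $\Theta L$, where $\Theta>0$ is independent of $L$. We allow any law for $\Theta$, including the inverse-Gamma laws of [1] and point masses. The following is proved in Appendix C.

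**Theorem 6.1 (Randomized Scales).** *Let $n\ge2$.*

1. *Every task of radius $C$ satisfies $\mathsf{Cost}_L(\tau)\le2\bigl(\sqrt{\mathsf{OPT}(\tau)+c}+\sqrt c\bigr)^2$, where $c=\sqrt2C$.*
2. *If a PLRV noise of finite distortion $D>8C$ is feasible for a task of radius $C$, then so is Laplace noise of distortion $D/\bigl(1-2(C/D)^{1/3}\bigr)$.*
3. *Laplace noise and the whole PLRV family both have price exactly $2$.*

### 6.2 Scope of the Bounds

Theorem 5.1 holds at every noise level, but its constant is sharp only in the limit. When $\rho_n\approx1$, the terms involving $c$ inflate the bound by about $2.1$ at $\mathsf{OPT}/C=10$ and by about $1.08$ at $\mathsf{OPT}/C=1000$.

Some such term is necessary. For one release with $\ell_1$ clipping and $\delta=0$, SortLap needs scale $w_1^*C/\epsilon$. Independent staircase noise [11] has distortion $O(Ce^{-\epsilon/(2n)})$ as $\epsilon\to\infty$.

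The upper bounds cover $\ell_2$ clipping. The lower bounds use $\ell_1$ clipping, and we do not claim that $\kappa$ or $2$ is sharp for $\ell_2$ clipping alone.

## 7 Related Work

**Noise Optimized for One Regime.** For scalar queries, staircase noise is optimal under pure DP [11], and truncated Laplace noise is asymptotically optimal under approximate DP at high privacy [7]. Awan and Ramasethu [12] prove stochastic optimality of log-concave canonical noise for a prescribed family of trade-off functions. These last two works are the closest to our one-dimensional arguments, which are differential versions of their tail bounds. Alghamdi et al. [13] and Gilani et al. [14] optimize noise for composition. In these works the optimal shape depends on the privacy regime.

**High Dimension.** Dong, Su and Zhang [16] and Wei, Bienstock and Polychroniadou [15] prove forms of asymptotic optimality of Gaussian noise for $\ell_2$ sensitivity and squared error. The latter covers all additive noise, for one release at a fixed budget with small $\delta>0$, and also begins by symmetrizing the noise. For general sensitivity sets, noise tailored to the set is optimal up to logarithmic factors in the dimension or in $1/\delta$ [9, 17]. We restrict to symmetric sets and large noise. In return we obtain a sharp constant with one shape, uniformly in the set, the budget, subsampling and composition.

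**Universality and Majorization.** Ghosh, Roughgarden and Sundararajan [18] fix the privacy requirement for a count and find one mechanism that is optimal for a broad class of losses. We fix the loss and vary the requirement. Majorization of gradients is used in [1, 20], which suggested our use of it for scores. Sorted $\ell_1$ densities have appeared as Bayesian priors [10]. The simulation in Lemma B.1 follows the composition arguments of [4, 19].

## 8 Conclusion

For symmetric clipping, in high dimension and at large noise, the price of fixing the shape of the noise is exactly $\kappa$, and SortLap attains it. Randomizing the scale of Laplace noise does not lower its price of $2$. We leave open the exact price in each fixed dimension, whether the term $\sqrt{CD}$ can be removed from Theorem 5.1, and the design of an efficient tight accountant for SortLap.

## A Proofs for Section 4

We use two identities for regularized noise. Differentiating the Gaussian convolution gives Tweedie's formula, $S=\mathbb E[G\mid Z']/s$. Hence $Z'=\mathbb E[\Pi Z\mid Z']+s^2S$, and
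$$D'\le\mathsf{Dist}(Z)+s^2\,\mathbb E|S_1|. \tag{2}$$
The law of $S$ is symmetric, so $a$ is nonincreasing with mean $\mathbb E|S_1|$. Therefore
$$(\mathbb E|S_1|)\,\mathbf 1\prec a. \tag{3}$$

### A.1 Proof of Lemma 4.1

The function $\psi$ is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. Taking $r=0$ and $r\to\infty$ gives $\psi(u)\le\min\{1/2,u\}$. Since $\frac{1+ru}{1+rt}\ge\min\{1,u/t\}$,
$$\psi(u)\ge\int_0^1\min\{t,u\}\,dt=u-u^2/2 .$$
These bounds also give the values at $0$ and $1$.

For the remaining bound, let $r>0$ and $\lambda=\ln(1+r)$. Then
$$\frac{(1+ru)h(r)}u=\Bigl(1-\frac\lambda r\Bigr)\Bigl(1+\frac1{ur}\Bigr).$$
This is at least $1$ exactly when $1/u\ge\lambda+\lambda^2/(r-\lambda)$. Because $r-\lambda\ge\lambda^2/2$, that condition holds whenever $\lambda\le1/u-2$. Otherwise the product is at least
$$1-\frac{\lambda}{e^\lambda-1}\ge1-e^{-\lambda/2}\ge1-e^{1-1/(2u)} .$$
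The case $r=0$ follows by continuity. ∎

### A.2 Proof of Theorem 4.2

We first treat one dimension.

**Lemma A.1.** *Let $V$ have an even, positive, $C^1$ density $f$ with $f'$ integrable, and suppose $m=\mathbb E|V|<\infty$. Put $\xi=-f'(V)/f(V)$. Let $J(u)$ be the maximum of $\mathbb E[|\xi|I]$ over possibly randomized indicators $I$ with $\mathbb EI=u$. Then $J(u)\ge\psi(u)/m$ for $0<u\le1$.*

*Proof.* The maximum is attained by selecting the largest values of $|\xi|$. Thus $J$ is the integral of the nonincreasing rearrangement of $|\xi|$. It is concave and nondecreasing with $J(0)=0$, so it has a supporting line $\alpha_0+\alpha_1t$ at $u$ with $\alpha_0,\alpha_1\ge0$.

For $U(x)=\Pr[|V|>x]$,
$$-U'(x)=2f(x)\le\int_{|y|>x}|f'(y)|\,dy\le J(U(x))\le\alpha_0+\alpha_1U(x).$$
It follows that
$$m=\int_0^\infty U\,dx\ge\int_0^\infty\frac{-U\,U'}{\alpha_0+\alpha_1U}\,dx=\int_0^1\frac{t\,dt}{\alpha_0+\alpha_1t}.$$
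Multiply by $J(u)=\alpha_0+\alpha_1u$. If $\alpha_0>0$, the right side becomes $(1+ru)h(r)$ with $r=\alpha_1/\alpha_0$. If $\alpha_0=0$, it becomes $u$. Both are at least $\psi(u)$. ∎

We now reveal the coordinates of $Z'$ one at a time and select at most $k$ of them.

*Proof of Theorem 4.2.* Let $\mathcal H_i$ be generated by $Z'_1,\dots,Z'_i$ and by $i$ independent uniform variables used to break ties. Given $\mathcal H_{i-1}$, the law of $Z_i'$ is even and is a convolution with $\mathcal N(0,s^2)$, so Lemma A.1 applies to it. By Tweedie's formula its score is
$$\xi_i=\mathbb E[G_i\mid\mathcal H_i]/s=\mathbb E[S_i\mid\mathcal H_i].$$
Put $m_i=\mathbb E[|Z'_i|\mid\mathcal H_{i-1}]$, so that $\mathbb Em_i=D'$. Taking $i=1$ and $u=1$ gives $\mathbb E|S_1|\ge\mathbb E|\xi_1|\ge1/(2D')$, which is the second claim.

Fix $k\le n$ and set $u=k/n$. Let $I_i$ indicate that $|\xi_i|$ is in the top fraction $u$ of its conditional law given $\mathcal H_{i-1}$, with ties broken at random. Then $I_i$ is $\mathcal H_i$-measurable, and
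$$\mathbb E[I_i\mid\mathcal H_{i-1}]=u,\qquad \mathbb E[I_i|\xi_i|\mid\mathcal H_{i-1}]\ge\psi(u)/m_i .$$
In particular, $N=\sum_iI_i$ is binomial with mean $k$.

Let $\chi_i=\mathbf 1\{I_1+\dots+I_{i-1}<k\}$, which is $\mathcal H_{i-1}$-measurable. Since $\sum_i\chi_iI_i=\min\{N,k\}\le k$, conditional Jensen and Cauchy–Schwarz give
$$\sum_{j\le k}a_j\ge\sum_i\mathbb E[\chi_iI_i|S_i|]\ge\sum_i\mathbb E[\chi_iI_i|\xi_i|]\ge\psi(u)\sum_i\mathbb E\frac{\chi_i}{m_i}\ge\psi(u)\frac{(\sum_i\mathbb E\chi_i)^2}{nD'} .$$
Moreover,
$$u\sum_i\mathbb E\chi_i=\mathbb E\min\{N,k\}=k-\tfrac12\mathbb E|N-k|\ge k-\tfrac12\sqrt k .$$
Combining the two displays,
$$\sum_{j\le k}a_j\ge\bigl(1-k^{-1/2}\bigr)\frac{n\psi(k/n)}{D'} . \tag{4}$$

Let $\ell$ attain the maximum defining $\rho_n$. For $k\ge\ell$, the right side of (4) is at least $n\psi(k/n)/(\rho_nD')$. For $k<\ell$, monotonicity of $a$ and (4) at $\ell$ give
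$$\sum_{j\le k}a_j\ge\frac k\ell\sum_{j\le\ell}a_j\ge\frac{k}{\rho_nD'}\ge\frac{n\psi(k/n)}{\rho_nD'} .$$
As $\sum_{j\le k}w_j^*=n\psi(k/n)$, the first claim follows. ∎

### A.3 Proof of Theorem 4.4

For both noises, the reflection $y\mapsto v-y$ exchanges the shifted and unshifted laws. Also, $H_\gamma(P\|Q)=1-\gamma+\gamma H_{1/\gamma}(Q\|P)$. It therefore suffices to treat $\gamma\ge1$. Put
$$X=\langle v,\Pi w\rangle,\qquad \beta=\frac{\|v\|_2^2}{2s^2},\qquad\eta=\frac1d-\frac1b .$$

**Step 1: the arbitrary noise.** The function $\ln p(y)+\|y\|_2^2/(2s^2)$ is the logarithm of a Laplace transform, so it is convex. Its tangent inequality reads
$$p(Z'-v)/p(Z')\ge e^{\langle v,S\rangle-\beta}.$$
The function $\Phi(x)=\mathbb E_\Pi(e^{\langle v,\Pi x\rangle-\beta}-\gamma)_+$ is convex and invariant under signed permutations. Symmetry of $S$, Jensen's inequality and Fact 2.2 give
$$H_\gamma(Z'+v\|Z')\ge\mathbb E\,\Phi(|S|^\downarrow)\ge\Phi(a)\ge\Phi(w/d)=\mathbb E(e^{X/d-\beta}-\gamma)_+ . \tag{5}$$

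**Step 2: the sorted noise.** Write $y=b\Pi R$ as in Algorithm 1. By the rearrangement inequality, $\|y\|_w=\langle y,\Pi w\rangle$ and $\|y-v\|_w\ge\langle y-v,\Pi w\rangle$. The likelihood ratio at $y$ is therefore at most $e^{X/b}$, and
$$H_\gamma(bW_w+v\|bW_w)\le\mathbb E(e^{X/b}-\gamma)_+ . \tag{6}$$

**Step 3: comparison.** Condition on the signs in $X=\sum_i\sigma_iv_iw_{\pi(i)}$ and average over the permutation. Jensen's inequality and Fact 2.3 give $\mathbb E|X|\ge\bar w\|v\|_2/\sqrt2$. The hypothesis on $b$ then yields $\eta\,\mathbb E|X|\ge\beta$.

Let $\mathcal E=\{X>b\ln\gamma\}$. If $\Pr[\mathcal E]=0$, the right side of (6) vanishes and we are done. Otherwise, let $\nu$ be the probability measure with density proportional to $\mathbf 1_{\mathcal E}e^{X/b}$. The tilt is increasing in $X$, the threshold is nonnegative, and $X$ has the law of $-X$. Hence
$$\mathbb E_\nu X\ge\mathbb E[X\mid\mathcal E]\ge\mathbb E[X\mid X>0]\ge\mathbb E|X| .$$
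By Jensen's inequality $\mathbb E_\nu e^{\eta X-\beta}\ge1$, so
$$\mathbb E(e^{X/d-\beta}-\gamma)_+\ge\mathbb E[(e^{X/d-\beta}-\gamma)\mathbf 1_{\mathcal E}]\ge\mathbb E[(e^{X/b}-\gamma)\mathbf 1_{\mathcal E}]=\mathbb E(e^{X/b}-\gamma)_+ .$$
Together with (5) and (6), this proves the theorem. ∎

## B Proofs for Section 5

### B.1 Transferring Feasibility

**Lemma B.1.** *Let $Z$ be feasible for a task with clipping set $K$.*

1. *Its regularization $Z'$ is feasible.*
2. *Suppose $W$ has a density and $H_\gamma(W+v\|W)\le H_\gamma(Z+v\|Z)$ for all $v\in K$ and $\gamma>0$. Then $W$ is feasible.*

*Proof.* (1) Condition on the draws $\Pi_t,G_t$ of all rounds. The vectors $\Pi_t^{-1}(Y_t-sG_t)$ form a run with noise $Z$ and gradients $\Pi_t^{-1}g_t\in K$. So the privacy inequalities hold conditionally, and averaging preserves them.

(2) Fix datasets $\mathcal D$ and $\mathcal D\cup\{x\}$, and condition on the batch memberships of the records of $\mathcal D$. A run with noise $W$ then has the form
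$$Y_t=q_t(Y_{<t})+\iota_t\,v_t(Y_{<t})+W_t,\qquad v_t\in K .$$
Here $\iota_t=0$ under $\mathcal D$, and the $\iota_t$ are independent Bernoulli$(\zeta)$ variables under $\mathcal D\cup\{x\}$.

Suppose first that each $v_t$ takes finitely many values. For each value $v$, Fact 2.1 gives a kernel mapping $Z$ to $W$ and $Z+v$ to $W+v$. We can thus generate $Y_t$ by applying the kernel for $v_t$ to $\tilde Y_t=\iota_tv_t+Z_t$ and adding $q_t$. Once the random seeds of the kernels are fixed, $\tilde Y$ is a run with noise $Z$ on the dataset $\emptyset$ or $\{x\}$, and $Y$ is a function of $\tilde Y$. Hence $Y$ satisfies both privacy inequalities.

In general, round $v_t$ to a finite net in $K$. Translation of a density is uniformly continuous in total variation. The laws of the $T$-round transcripts therefore converge in total variation as the net is refined, and the inequalities pass to the limit. ∎

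### B.2 Proof of Theorem 5.1

We prove the feasibility claim for both $(w,\rho)=(w^*,\rho_n)$ and $(w,\rho)=(\frac12\mathbf 1,1)$. The second case is used in Appendix C. In both cases $w_1\le1$ and $\bar w=1/2$. By Theorem 4.2 and (3), every regularized noise satisfies
$$w/(\rho D')\prec a. \tag{7}$$

Let $Z$ be feasible with $\mathsf{Dist}(Z)\le D$. Put $c=\sqrt2\rho C$, $P=\sqrt{D+c}$ and $Q=\sqrt c$. Choose
$$d_0=P(P+Q),\qquad s^2=PQ(P+Q)^2,\qquad d=\rho d_0,\qquad b=\rho(P+Q)^2 .$$
These values satisfy $D+s^2/d_0=d_0$. Regularize $Z$ with this $s$.

If $\mathbb E|S_1|\ge1/d_0$, then (3) and $w_1\le1\le\rho$ give $w/d\prec a$. Otherwise (2) gives $D'\le D+s^2/d_0=d_0$, and (7) gives $w/d\prec a$. Furthermore,
$$\frac1d-\frac1b=\frac{Q}{\rho P(P+Q)^2}=\frac{c}{\rho s^2}=\frac{C}{\sqrt2\,\bar ws^2} .$$
By Theorem 4.4 and Lemma B.1, the noise $bW_w$ is feasible. The cost bound follows from (1) on letting $D\downarrow\mathsf{OPT}(\tau)$. ∎

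### B.3 Proof of Theorem 5.2

**The hard tasks.** Fix $r\ge0$, and write $h=h(r)$ and $\mu=rh$. For $r>0$, let
$$f_r(x)=\tfrac12h(1+r)e^{-\mu|x|}\quad\text{on } |x|\le\ln(1+r)/\mu .$$
Let $f_0$ be uniform on $[-2,2]$. Each $f_r$ is a probability density with value $h/2$ at the edge of its support. Its two-sided tail solves $-U'=h(1+rU)$, so its mean absolute value is $\int_0^1\frac{t\,dt}{h(1+rt)}=1$.

Shift the product $f_r^{\otimes n}$ by a vector $v$ with $\|v\|_1\le\Delta$. On the original support, the likelihood ratio is at most $e^{\mu\Delta}$. The shifted mass outside that support is at most $\sum_i|v_i|\frac h2e^{\mu\Delta}$. So this noise is feasible for the task $\tau_{r,\Delta}$ given by
$$K=\{\|v\|_1\le\Delta\},\qquad T=\zeta=1,\qquad\epsilon=\mu\Delta,\qquad\delta=\tfrac h2\Delta e^{\mu\Delta} .$$
Hence $\mathsf{OPT}(\tau_{r,\Delta})\le1$.

**These tasks need large noise.** Any feasible $Z$ satisfies, for each coordinate $i$, each sign and all $x$,
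$$\Pr[\pm Z_i>x]\le e^\epsilon\Pr[\pm Z_i>x+\Delta]+\delta . \tag{8}$$
So each half-open interval of length $\Delta$ has mass at most $e^\epsilon-1+\delta$. Since $\mu+h/2<2$, this is at most $2\Delta$ for small $\Delta$. It follows that $\Pr[|Z_i|\le1/16]\le1/2$, and thus $\mathsf{OPT}(\tau_{r,\Delta})\ge1/32$, for small $\Delta$. The radius is $C=\Delta$, so $\mathsf{OPT}/C\to\infty$ as $\Delta\to0$.

**One shape must serve them all.** Suppose $\mathsf{Price}(W)<\kappa'<\infty$, and rescale $W$ so that $\mathsf{Dist}(W)=\kappa'$. For each $r$ and all sufficiently small $\Delta$, we have $\mathsf{Cost}_W(\tau_{r,\Delta})<\kappa'$. So $bW$ is feasible for some $b<1$. Then $W$ is feasible too, because shifting $W$ by $v\in K$ is equivalent to shifting $bW$ by $bv\in K$.

Apply (8) to $W$. It shows that $W_i$ has no atoms, so $U(x)=\Pr[|W_i|>x]$ has $U(0)=1$. Summing over both signs gives, for $x\ge0$ and all small $\Delta$,
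$$0\le U(x)-U(x+\Delta)\le(e^{\mu\Delta}-1)\,U(x+\Delta)+h\Delta e^{\mu\Delta}.$$
Thus $U$ is Lipschitz, and $-U'\le(1+rU)h(r)$ wherever it is differentiable. This holds for every $r$, so $-U'\le\psi(U)$. Finally,
$$\mathbb E|W_i|=\int_0^\infty U\,dx\ge\int_{\{U>0\}}\frac{-U\,U'}{\psi(U)}\,dx=\kappa .$$
Averaging over $i$ gives $\kappa'\ge\kappa$. Since $\kappa'>\mathsf{Price}(W)$ was arbitrary, the theorem follows. ∎

## C Proof of Theorem 6.1

**(1)** This is the second case of Appendix B.2, since $W_{\frac12\mathbf 1}$ has the law of $2L$.

**(2)** Let $Z=\Theta L$ with $\mathbb E\Theta=D$. This noise is already symmetric. Regularize it, and let $p_1$ be the density of $Z'_1$. Then
$$\mathbb E|S_1|\ge\int|p_1'|\ge2p_1(0)=\mathbb E\bigl[\Theta^{-1}e^{-s|G_1|/\Theta}\bigr].$$
The hazard rate of $|G_1|$ is increasing and starts at $\sqrt{2/\pi}$. So $|G_1|$ is stochastically smaller than an exponential variable with mean $\sqrt{\pi/2}$. This and Jensen's inequality give
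$$\mathbb E|S_1|\ge\mathbb E\frac1{\Theta+s\sqrt{\pi/2}}\ge\frac1d,\qquad\text{where } d=D+s\sqrt{\pi/2}.$$
By (3), $\mathbf 1/d\prec a$. Choose $x=(C/D)^{1/3}<1/2$ and $s=xD$. Then
$$\frac1d-\frac C{\sqrt2s^2}\ge\frac{1-(\sqrt{\pi/2}+1/\sqrt2)x}{D}\ge\frac{1-2x}D .$$
Apply Theorem 4.4 with $w=\mathbf 1$ and $b=D/(1-2x)$, followed by Lemma B.1.

**(3)** Part (1) bounds both prices by $2$. For the lower bound, use the task $\tau_{0,\Delta}$, which has $\epsilon=0$, $\delta=\Delta/4$ and $\mathsf{OPT}\le1$. By (8), a feasible PLRV noise of distortion $D$ satisfies
$$\frac\Delta4\ge\Pr\Bigl[|Z_1|\le\frac\Delta2\Bigr]=\mathbb E\bigl[1-e^{-\Delta/(2\Theta)}\bigr]\ge\mathbb E\frac{\Delta}{2\Theta+\Delta}\ge\frac\Delta{2D+\Delta}.$$
Hence $D\ge2-\Delta/2$. Let $\Delta\to0$. ∎

## D Further Discussion: Root-Mean-Square Distortion

Let $\mathsf{Dist}_2(Z)=(\frac1n\mathbb E\|Z\|_2^2)^{1/2}$, and define shapes and $\mathsf{Price}_2$ accordingly. For a positive function $\phi$ on $(0,1]$, put
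$$\mathcal R(\phi)=\Bigl(\int_0^1\Bigl(\int_u^1\frac{dt}{\phi(t)}\Bigr)^2du\Bigr)^{1/2}.$$
Define
$$h_2(r)=\mathcal R(t\mapsto1+rt),\qquad\psi_2(u)=\inf_{r\ge0}(1+ru)h_2(r),\qquad\kappa_2=\mathcal R(\psi_2).$$
Numerically, $\kappa_2\approx1.32$.

**Theorem D.1.** *Every shape on $\mathbb R^n$ has $\mathsf{Price}_2\ge\kappa_2$. The sorted Laplace noise with partial weight sums $A_k=n\psi_2(k/n)$ has $\mathsf{Price}_2\to\kappa_2$ as $n\to\infty$.*

*Proof.* Suppose $U(x)=\Pr[|V|>x]$ is absolutely continuous, with $U(0)=1$ and $-U'\le\phi(U)$. Then $x\ge\int_{U(x)}^1dt/\phi(t)$. Since $U(|V|)$ is uniform,
$$(\mathbb EV^2)^{1/2}\ge\mathcal R(\phi), \tag{9}$$
with equality if $-U'=\phi(U)$ on the support.

As in Appendix A.1, $\psi_2$ is concave and nondecreasing, and $\psi_2(1)=1/\sqrt3$. We have $rh_2(r)\uparrow\mathcal R(t\mapsto t)=\sqrt2$, so $\psi_2(u)\le\sqrt2u$. The inequality $\frac{1+ru}{1+rt}\ge\min\{1,u/t\}$ gives
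$$\bigl(\psi_2(u)/u\bigr)^2\ge\int_u^1\ln^2t\,dt\longrightarrow2\qquad(u\to0).$$

*Lower bound.* Repeat Appendix B.3 with $h=h_2(r)$ and with $f_0$ uniform on $[-\sqrt3,\sqrt3]$. Equality in (9) shows that each $f_r$ has second moment $1$. We still have $\mu+h/2<2$, and $\mathsf{Dist}_2\ge\mathsf{Dist}$, so the tasks still need large noise. The argument ends with $-U'\le\psi_2(U)$, and (9) gives $\kappa'\ge\kappa_2$.

*Upper bound.* Using (9) in Lemma A.1 gives $J(u)\ge\psi_2(u)/(\mathbb EV^2)^{1/2}$. In Appendix A.2, take $m_i=\mathbb E[Z_i'^2\mid\mathcal H_{i-1}]^{1/2}$, whose mean is at most $D'=\mathsf{Dist}_2(Z')$. This yields (4) with $\psi_2$ in place of $\psi$. With $\ell=\lceil\sqrt n\rceil$, the last step of that proof gives $w/(\rho D')\prec a$, where
$$\frac1\rho=\bigl(1-\ell^{-1/2}\bigr)\frac{\psi_2(\ell/n)}{\sqrt2\,\ell/n}\longrightarrow1 .$$
Let $Z$ be feasible with $\mathsf{Dist}_2(Z)=D$, and take $s^2=D^{3/2}C^{1/2}$. Then $D'^2=D^2+s^2$. Theorem 4.4 and Lemma B.1 show that $bW_w$ is feasible for some $b=\rho D(1+O(\sqrt{C/D}))$ as $D/C\to\infty$.

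It remains to bound $\mathsf{Dist}_2(W_w)$. In Algorithm 1,
$$\mathbb ER_j\le\frac1{A_j}+\int_{j/n}^1\frac{dt}{\psi_2(t)},\qquad \operatorname{Var}R_j=\sum_{k\ge j}A_k^{-2}.$$
Since $A_k\ge k/\sqrt3$, averaging $\mathbb ER_j^2$ over $j$ gives $\mathsf{Dist}_2(W_w)\le\kappa_2+o(1)$. ∎
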